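\documentclass[a4paper]{article}
\usepackage{amsmath, amssymb, amsfonts, amsthm}

\newcommand{\sint}{\mathop{\mathrm{int}}\nolimits}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Sharp Bound on the Volume of Near-Optimal Centers in Design Centering
and Application to the Inverse Graphical Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider placing the largest homothetic copy of a star-shaped pattern $K$
inside a compact contour $Q\subset\R^n$, $n\ge2$. Methods that discard boxes of
bad centers, such as Karpukhin's inverse graphical method, rely on few centers
being nearly optimal. We determine how many there can be. If
$C\subset K\subset\lambda C$ for a convex body $C$ around the origin, then the
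centers reaching $1-\eps$ times the optimal radius fill at most the share
$1-((1-\eps)/\lambda)^n$ of $Q$. We prove that this bound is sharp for all
$\lambda\ge1$ and $0\le\eps<1$. For $\eps>0$ it is sharp already for polytopes
with an unrestricted number of faces.

In particular, there are a pattern with continuous gauge and a connected contour
with countably many cavities such that $99\%$ of the contour consists of exact
global optima. On this instance the inverse graphical method keeps $99\%$ of the
full grid at every depth. The examples come from a set of Nikodym type that is a
Minkowski sum, which we build from a branching process of intervals.
\end{abstract}

\section{Introduction}
The design centering problem models cutting the largest diamond of a given shape
from a rough stone \cite{Nguyen1992}, \cite{Thach1988}. Given a \textbf{pattern}
$K\subset\R^n$ and a \textbf{contour} $Q\subset\R^n$, one solves
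\begin{equation}
    \label{problem}
    \begin{gathered}
        r(x)=\max\{t\ge0\mid x+tK\subset Q\}\to\max\\
        \mbox{s.t.}\; x\in Q .
    \end{gathered}
\end{equation}
Karpukhin \cite{Karpukhin2019} extended the problem from convex to star-shaped
patterns and solved it by the inverse graphical method. That method erodes the
contour by the pattern, discards the eroded boxes and subdivides the rest. Its
convergence theory assumes only a continuous objective, and one of its stated
merits is that it needs no Lipschitz constant. The erosion is expected to confine
the search to a small region, but no bound on that region is given.

We find the best bound on the volume of near-optimal centers that is free of a
Lipschitz constant and depends only on the distance of the pattern from
convexity. Let $r^*$ be the optimal value of (\ref{problem}). Call $x\in Q$ an
\textbf{$\eps$-optimal center} if $r(x)\ge(1-\eps)r^*$, and put
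\[
    \Phi_\eps(K,Q)=\frac{|\{x\in Q\mid r(x)\ge(1-\eps)r^*\}|}{|Q|},
\]
where $|\cdot|$ is the volume. For convex patterns the classical argument of
Kneser gives $\Phi_\eps\le1-(1-\eps)^n\le n\eps$. One might expect a similar
decay for star-shaped patterns, because $r$ drops linearly to zero along the
segment from any center to its point of contact with $\partial Q$.

There is no such decay. For $n\ge2$, over all contours and all patterns lying
between some convex pattern $C$ and $\lambda C$, we prove
\begin{equation}
    \label{main_formula}
    \sup\Phi_\eps(K,Q)=1-\left(\frac{1-\eps}{\lambda}\right)^n
    \qquad(\lambda\ge1,\ 0\le\eps<1).
\end{equation}
The upper bound follows quickly from the convex case. Our contribution is the
matching examples. For $\eps>0$ they are polytopes of the kind treated in
\cite{Karpukhin2019}, with no bound on the number of faces. For $\eps=0$ they are
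necessarily rough: the optimal centers have zero volume whenever the gauge of the
pattern is H\"older with exponent above $1-1/n$.

The construction also shows that every continuous function from a box to $[1,2]$
equals a radius function outside a set of arbitrarily small volume, and that the
volume of $A+tK$ can be discontinuous in $t$ for compact $A$ and star-shaped $K$.

After a review of related work, section~\ref{gen_section} presents the general
construction. Section~\ref{app_section} derives (\ref{main_formula}) and the
consequences for the inverse graphical method. The longer proofs are collected in
the appendix.

\section{Related work}
The closest work is \cite{Karpukhin2019}. Its theorem~5 shows that $r$ is
Lipschitz for a star-shaped polytope having no face coplanar with the origin,
which extends a result of Thach \cite{Thach1988} for convex patterns. Our examples
do not contradict the convergence theorems of \cite{Karpukhin2019}. They limit the
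quantitative forms that those theorems can take. The link between the size of
near-optimal sets and the cost of proven optimization is well known, see
\cite{Du1994} for branch-and-bound and \cite{Bachoc2021} for Lipschitz objectives.

The known geometric bounds concern convex patterns. Erd\H{o}s \cite{Erdos1945}
observed that the positive level sets of a Euclidean distance function are null.
Kneser \cite{Kneser1951} for balls and Stach\'o \cite{Stacho1976} for symmetric
convex $K$ proved that $v(t)=|A+tK|$ satisfies
$v(\lambda b)-v(\lambda a)\le\lambda^n(v(b)-v(a))$ for $0<a\le b$ and
$\lambda\ge1$. The function $v$ is continuous for all compact $A$ and compact
convex $K$ \cite[Proposition~2.1]{Fradelizi2014}, and its points of
non-differentiability are studied for balls in \cite{Rataj2025}. Volumes of
iterated sums of a star-shaped set are treated in \cite{Fradelizi2022}. We know
of no earlier example in which $v$ jumps for a star-shaped body with continuous
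gauge.

Our sets of optimal centers are relatives of Nikodym's set \cite{Nikodym1927}, a
set of full measure in a square each point of which is accessible along a line.
See \cite{Falconer1986}, \cite{Chang2026} for generalizations. Those constructions
choose a line separately for each point, whereas design centering imposes two more
requirements. First, every center carries all the segments of the pattern, so the
exceptional set is a full Minkowski sum. Secondly, every center without exception
must be blocked at the optimal radius, since one unblocked center would raise
$r^*$.

We borrow two ideas from the study of Besicovitch sets. One is Kahane's use of
two Cantor sets whose weighted sum fills an interval at a special ratio and is
null at almost every ratio \cite{Kahane1969}. The other is to bound the volume of
a union of tubes by the survival probability of a critical process on a tree, as
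in \cite{Peres2002}, \cite{Bateman2008}. The additional step here is to couple
many parallel copies of such a set so that a whole interval of ratios dies out at
once.

\section{General construction}
\label{gen_section}
Throughout the article $n\ge2$. By $\|\cdot\|$ we denote the Euclidean norm and
by $B(x,\rho)$ an open ball. Operations on sets are elementwise, for example
$A-TV=\{a-tv\mid a\in A,\ t\in T,\ v\in V\}$. All boxes and cubes are
axis-parallel and have nonempty interior.

A \textbf{pattern} is a set $K=\{z\mid g_K(z)\le1\}$ whose \textbf{gauge} $g_K$ is
continuous, positively homogeneous and positive outside $0$. A finite union of
patterns is a pattern. A pattern is \textbf{polytopal} if its gauge is piecewise
linear; it then satisfies the assumptions of \cite[theorem~5]{Karpukhin2019}. A
\textbf{contour} is a compact set with nonempty interior. As in
\cite{Karpukhin2019}, a polytope contour is a connected region bounded by finitely
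many simplices, so it may have cavities.

The set $x+tK$ is connected, and it contains $a$ in its interior when
$t>g_K(a-x)$. Hence for $x\in Q$
\begin{equation}
    \label{radius_formula}
    r(x)=\min_{a\in\partial Q}g_K(a-x)=\min_{a\notin\sint Q}g_K(a-x).
\end{equation}
In particular, $r$ is continuous.

\subsection{The screen}
Think of a finite set $V$ of vectors as a bundle of needles $[0,1]V$. We build an
obstacle $A$, called a screen, with the following behavior. From every center in
a given ball some needle hits the screen. Once the needles are slightly shortened,
all of them miss it from all centers outside a set of small volume.

For $\beta\ge0$ and $0<\omega<1$ put
\[
    I_\beta=[-\beta,1+\beta]+2\Z,\qquad
    T_\omega=[0,1-\omega]\cup[1+\omega,2].
\]
For a binary word $\sigma=\sigma_1\dots\sigma_k$ let $\sigma|j$ be its prefix of
length $j$. The construction has real parameters $c,\beta>0$ and positive integer
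parameters $k,N,R$.

\noindent
\begin{minipage}{\textwidth}
\medskip
\hrule
\smallskip
\begin{center}
    \large\textbf{The screen construction}
\end{center}
\begin{enumerate}
    \item Number the $D=2^k-1$ binary words $\tau$ of length less than $k$ by a
        bijection $\iota$ onto $\{1,\dots,D\}$. Put
        \[
            m_\tau=2NR^{\iota(\tau)},\qquad M=2NR^{D+1}.
        \]
    \item For every word $\sigma$ of length $k$ put
        \[
            u_\sigma=\sum_{i=0}^{k-1}M^{-i-1}\left(m_{\sigma|i}+\sigma_{i+1}\right),
            \qquad v_\sigma=e_n+u_\sigma e_1 .
        \]
        Let $V$ be the set of these vectors.
    \item Put
        \[
            A=\left\{a\in[-2c,2c]^n \mid Na_n\in\Z,\
            M^ja_1\in I_{2\beta}\mbox{ for }j=1,\dots,k\right\}.
        \]
\end{enumerate}
\smallskip
\hrule
\medskip
\end{minipage}

Intuitively, $A$ is a stack of identical perforated plates, and a needle hits a
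plate when it passes $k$ periodic tests. The slopes are chosen so that moving to
the next plate shifts each test by nearly a whole number of periods. Hits on
different plates are therefore strongly correlated, and a needle can miss all the
plates however many there are.

\begin{theorem}
    \label{screen_theorem}
    Let $w\in\R^n\setminus\{0\}$, $\rho>0$, $0<\omega<1$ and $\eta>0$. There
    exist a compact set $A\subset B(0,\rho)$ and a finite set
    $V\subset B(w,\eta)$ such that
    \begin{enumerate}
        \item[(a)] $A-[0,1]V\supset B\left(-w,\rho/(3\sqrt n)\right)$;
        \item[(b)] $|A-T_\omega V|<\eta$;
        \item[(c)] $|A-[0,2]z|\le\eta\|z\|$ for every $z\in\R^n$.
    \end{enumerate}
\end{theorem}

The proof is in appendix section~\ref{screen_proof}. The ball in (a) does not
depend on $\omega$ or $\eta$, and it is covered with no exceptional point.
Property (c) lets us combine several screens with little interference.

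\subsection{Prescribing the radius value}
Fix a box $X$, a continuous function $f\colon X\to[1,2]$ and a number
$0<\kappa\le1$. We want $r\le f$ everywhere and $r\ge\kappa f$ on a large set. We
start by meeting these two demands with two different patterns.

\begin{definition}
    Let $K^-\subset K^+$ be patterns, $P\subset\R^n$ be finite and $E\subset X$ be
    compact. The quadruple $(K^-,K^+,P,E)$ is \textbf{admissible} if
    \begin{enumerate}
        \item[(A1)] for every $x\in X$ there is $p\in P$ with
            $g_{K^+}(p-x)<f(x)$;
        \item[(A2)] for every $x\in E$ the set $x+\kappa f(x)K^-$ misses $P$.
    \end{enumerate}
\end{definition}

\begin{definition}
    A \textbf{perforation} of $X$ is the set obtained by removing from $X$ at most
    countably many open cubes whose closures are disjoint and lie in $\sint X$.
\end{definition}

A perforation with finitely many cubes is a connected polytope. Every perforation
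is a decreasing intersection of such polytopes, so it is compact and connected.

The next theorem says that one intermediate pattern can do the work of both $K^-$
and $K^+$.

\begin{theorem}
    \label{realization_theorem}
    Let $(K^-,K^+,P,E)$ be admissible, $E+2K^+\subset X$ and $0<\eta<|E|$. There
    exist a pattern $K$ with $K^-\subset K\subset K^+$, a contour $Q$ that is a
    perforation of $X$, and a compact set $E'\subset E\cap Q$ with
    $|E\setminus E'|<\eta$, such that
    \[
        r\le f\ \mbox{ on }Q,\qquad r\ge\kappa f\ \mbox{ on }E'.
    \]
\end{theorem}

The proof, given in appendix section~\ref{realization_proof}, repeatedly attaches
bundles of needles to the smaller pattern and replaces the obstacles by screens.

\section{Near-optimal centers in the design centering problem}
\label{app_section}
We first prove (\ref{main_formula}) and two further consequences of
theorem~\ref{realization_theorem}. Then we show that exact examples must be rough,
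and finally we count the active boxes of the inverse graphical method.

\subsection{The sharp bound}
\begin{theorem}
    \label{sharp_theorem}
    Let $n\ge2$, $\lambda\ge1$ and $0\le\eps<1$.
    \begin{enumerate}
        \item If a pattern $K$ satisfies $C\subset K\subset\lambda C$ for a convex
            pattern $C$, then for every contour $Q$
            \[
                \Phi_\eps(K,Q)\le1-\left(\frac{1-\eps}{\lambda}\right)^n .
            \]
        \item The right-hand side is the supremum of $\Phi_\eps(K,Q)$, even if
            $C=[-1,1]^n$ and $Q$ is a perforation of a cube.
        \item If $\eps>0$, it remains the supremum when in addition $K$ is
            polytopal and $Q$ is a polytope.
    \end{enumerate}
\end{theorem}
\begin{proof}
    Let $r_C$ be the radius value for the pattern $C$. Then
    $r\le r_C\le\lambda r$, so every $\eps$-optimal center satisfies
    $r_C(x)\ge\frac{1-\eps}{\lambda}\max r_C$. The first statement now follows
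    from Kneser's bound, proved as lemma~\ref{kneser_lemma} in the appendix.

    For the second statement put $\kappa=1-\eps$. If $\kappa=\lambda=1$, the bound
    is zero and there is nothing to prove. Otherwise choose $\kappa<\mu<\lambda$
    and a small $\eta>0$. Tile $X=[0,2\mu m]^n$ by $m^n$ cubes of side $2\mu$, and
    let $P$ be the set of their centers. Put
    \[
        f\equiv1,\qquad K^-=C=[-1,1]^n,\qquad K^+=\lambda C .
    \]
    Condition (A1) holds because $\mu<\lambda$. The points of $X$ outside
    $P+\kappa C$ make up the share $1-(\kappa/\mu)^n$ of $X$. For large $m$ they
    contain a compact set $E$ with $E+2K^+\subset X$ and
    $|E|\ge(1-(\kappa/\mu)^n-\eta)|X|$, and (A2) holds on $E$.

    Theorem~\ref{realization_theorem} gives $K$ and $Q\subset X$ with $r^*\le1$
    and $r\ge1-\eps$ on $E'$. So all points of $E'$ are $\eps$-optimal, and
    \begin{equation}
        \label{share_of_box}
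        \Phi_\eps(K,Q)\ge\frac{|E'|}{|X|}\ge
        1-\left(\frac{1-\eps}{\mu}\right)^n-2\eta .
    \end{equation}
    Let $\mu\to\lambda$ and $\eta\to0$.

    For the third statement apply the second one with $\eps_1<\eps$. By
    lemma~\ref{polytope_lemma} there is a polytope instance inside $X$ for which
    all the $\eps_1$-optimal centers of that example are $\eps$-optimal. Use
    (\ref{share_of_box}) and let $\eps_1\to\eps$.
\end{proof}

For example, for $n=3$ and $\lambda=5$ the exact optima can fill more than $99\%$
of the contour. A positive volume of optima also occurs arbitrarily close to any
given pattern, including a ball.

\begin{corollary}
    For every pattern $K_0$ and every $\lambda>1$ there are a pattern $K$ with
    $K_0\subset K\subset\lambda K_0$ and a connected contour $Q$ such that
    $\Phi_0(K,Q)>0$. The function $t\mapsto|\partial Q+t(-K)|$ is then
    discontinuous at $t=r^*$.
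\end{corollary}
\begin{proof}
    Scale a lattice $\Lambda$ so that the maximum of
    $d(x)=\min_{p\in\Lambda}g_{K_0}(p-x)$ lies in $(1,\lambda)$. Let $E$ be a
    closed ball on which $d>1$, let $X$ be a box containing $E+2\lambda K_0$, and
    put $P=\Lambda\cap(X+\lambda K_0)$. Then $(K_0,\lambda K_0,P,E)$ is admissible
    for $f\equiv1$ and $\kappa=1$. Theorem~\ref{realization_theorem} gives
    $r=r^*=1$ on a set $E'$ of positive volume. By (\ref{radius_formula}), $E'$
    lies in $\partial Q-K$ and misses $\partial Q-tK$ for all $t<1$.
\end{proof}

\begin{corollary}
    For every box $X$, every continuous $f\colon X\to[1,2]$ and every $\eta>0$
    there are a pattern $K$ and a connected contour $Q\subset X$ such that
    $r\le f$ on $Q$, with equality on a set of volume at least $(1-\eta)|X|$.
\end{corollary}
\begin{proof}
    Let $K^+$ and $K^-$ be the closed balls around $0$ of radii $\delta$ and
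    $\delta'<\delta$. Choose a finite $P$ with $X\subset P+B(0,\delta)$. Let $E$
    consist of the points of $X$ at distance at least $2\delta$ from $\partial X$
    and at least $3\delta'$ from $P$. The quadruple is admissible for $\kappa=1$.
    Choosing $\delta$ small, then $P$, and then $\delta'$ small makes
    $|X\setminus E|$ as small as we wish. Apply
    theorem~\ref{realization_theorem}.
\end{proof}

\subsection{Regular patterns}
For a fixed pattern of sufficient regularity the share does tend to zero,
uniformly in the contour.

\begin{theorem}
    \label{holder_theorem}
    Suppose $g_K$ is H\"older continuous on bounded sets with exponent
    $\alpha\in(1-1/n,1]$. There is a constant $c_K$ such that for every contour
    $Q$ and every $0\le\eps<1$
    \[
        \Phi_\eps(K,Q)\le c_K\,\eps^{\,n-(n-1)/\alpha}.
    \]
    In particular, the optimal centers have zero volume.
\end{theorem}

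The proof is a standard cone argument, given in appendix
section~\ref{holder_proof}. Every polytopal pattern thus satisfies
$\Phi_\eps\le c_K\eps$. By theorem~\ref{sharp_theorem}, for any $\lambda>1$ the
constant $c_K$ is unbounded over the polytopes between $[-1,1]^n$ and
$[-\lambda,\lambda]^n$, and no slower rate of decay holds uniformly over them
either.

\subsection{Consequences for the inverse graphical method}
We use only the following features of the algorithm in \cite{Karpukhin2019},
written for maximization. It starts from a box $X\supset Q$. At \textbf{depth}
$\ell$ its active boxes are among the $2^{n\ell}$ boxes obtained by halving all
sides $\ell$ times. The domain estimation procedure may label a box $Y$
\emph{filled} at threshold $t$ only if $Y\subset Q$ and $r\ge t$ on $Y$. It may
label $Y$ \emph{empty} only if $r\le t$ on $Y\cap Q$. A box is discarded only when
it is empty at a threshold at which some box has been labeled filled.

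\begin{theorem}
    \label{boxes_theorem}
    For every $n\ge2$ and $\eta>0$ there are a cube $X$ and a number $\lambda$
    with the following properties, where all patterns lie between $[-1,1]^n$ and
    $[-\lambda,\lambda]^n$ and all contours are perforations of $X$.
    \begin{enumerate}
        \item There is an instance on which the algorithm started from $X$ has at
            least $(1-\eta)2^{n\ell}$ active boxes at every depth $\ell$ it
            reaches.
        \item For every $\ell_0$ there is a polytope instance on which the same
            holds for all $\ell\le\ell_0$.
    \end{enumerate}
    Both statements hold for every domain estimation procedure and every domain
    scale.
\end{theorem}
\begin{proof}
    Consider any instance of the stated form. Let a box $Y$ of depth $\ell$, with
    center $x$ and half-side $h$, be filled at threshold $t$. Take
    $a\in\partial Q$ with $g_K(a-x)=r(x)$. Since $a\notin\sint Y$, the segment
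    $[x,a]$ meets $\partial Y$ at a point $y$, and
    \[
        t\le r(y)\le g_K(a-y)=r(x)-g_K(y-x)\le r^*-h/\lambda .
    \]
    Also $r^*\le2^\ell h$, because $K\supset[-1,1]^n$ and $Q\subset X$. Hence
    $t\le(1-2^{-\ell}/\lambda)r^*$. So if $\eps<2^{-\ell}/\lambda$, no box
    containing an $\eps$-optimal center is discarded at depth $\ell$ or earlier.

    By (\ref{share_of_box}) with $\eps=0$ and large $\lambda$, there is an
    instance whose optimal centers have volume at least $(1-\eta)|X|$. The active
    boxes always cover them, which proves the first statement. By
    lemma~\ref{polytope_lemma} the same centers are
    $2^{-\ell_0-1}/\lambda$-optimal for a polytope instance with the same $X$ and
    $\lambda$. This proves the second.
\end{proof}

Both accuracy estimates of \cite{Karpukhin2019} are at least
$2^{-\ell}S\,\mathrm{diam}\,X$ at depth $\ell$, where $S$ is the domain scale. So
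a run with target accuracy $\eps_0$ cannot stop with fewer than
\[
    (1-\eta)\left(S\,\mathrm{diam}\,X/\eps_0\right)^n
\]
active boxes. This holds on the first instance for all $\eps_0$, and on a polytope
instance depending on $\eps_0/S$. It is the cost of exhaustive grid search up to
the factor $1-\eta$.

Convex patterns admit no such obstruction. If $K\supset[-1,1]^n$ is convex, then
$r$ is $1$-Lipschitz. By the first statement of theorem~\ref{sharp_theorem}, only
$O(2^{(n-1)\ell})$ boxes of depth $\ell$ then contain a $2^{-\ell}$-optimal
center, with a constant depending only on $n$ and $\mathrm{diam}\,X/r^*$.

\section{Conclusions and future work}
For patterns within a factor $\lambda$ of a convex one, the supremum of the share
of $\eps$-optimal centers is $1-((1-\eps)/\lambda)^n$. It tends to zero with
$\eps$ only in the convex case. Any guarantee that the inverse graphical method
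shrinks the search region to a vanishing volume must therefore use more than the
distance of the pattern from convexity, for example its Lipschitz constant.

The results have limits. Theorem~\ref{boxes_theorem} concerns box pruning and is
not a lower bound for all algorithms. Our contours have cavities. Our polytopes
are obtained by compactness arguments, and we have not estimated their number of
faces. It remains open how fast the Lipschitz constant must grow as $\eps\to0$ for
a constant share of centers to be $\eps$-optimal. It is also open whether the
optimal centers can have positive volume for a gauge that is H\"older with some
exponent $\alpha\le1-1/n$.

\appendix
\section{Proofs}
\subsection{Supporting theory}
We begin with the branching process behind the screen. Give every finite binary
word $\tau$ a \textbf{phase} $\theta_\tau$. The phases are independent and uniform
on $\R/2\Z$. A real number $t$ \textbf{survives with margin $\beta$} along a word
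$\sigma$ of length $k$ if
\[
    \theta_{\sigma|j}+\sigma_{j+1}t\in I_\beta\qquad(j=0,\dots,k-1).
\]
For a compact $J\subset\R$ let $\Theta_k(J,\beta)$ be the event that some $t\in J$
survives with margin $\beta$ along some word of length $k$. It is a closed subset
of the torus formed by the phases of the words shorter than $k$. Its probability
is nonincreasing in $k$. By compactness of $J$, the event decreases to
$\Theta_k(J,0)$ as $\beta\downarrow0$.

The number $t=1$ always survives along some word, because one of $\theta$ and
$\theta+1$ lies in $I_0$. The numbers away from $1$ die out all together.

\begin{lemma}
    \label{extinction_lemma}
    For every $0<\omega<1$ we have $\Pr\Theta_k(T_\omega,0)\to0$ as $k\to\infty$.
\end{lemma}
\begin{proof}
    Replacing every $\theta_\tau$ by $1-\theta_\tau$ and $t$ by $2-t$ preserves
    both survival and the distribution of the phases. So it suffices to treat
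    $[0,1-\omega]$. For a closed interval $J\subset[0,1-\omega]$ put
    $\pi(J)=\lim_k\Pr\Theta_k(J,0)$, and put $\pi(\emptyset)=0$.

    Condition on the phase of the empty word. With probability $1/2$ it equals
    $1-u$, with $u$ uniform on $(0,1)$. Then all of $J$ survives along the word
    $0$, and $J\cap[0,u]$ survives along the word $1$. Otherwise the phase equals
    $-u$. Then nothing survives along $0$, and $J\cap[u,1]$ survives along $1$.
    The two subtrees are independent copies of the whole tree. Letting
    $k\to\infty$, by dominated convergence
    \[
        2\pi(J)=\int_0^1\Bigl(\pi(J)+\bigl(1-\pi(J)\bigr)\pi(J\cap[0,u])
        +\pi(J\cap[u,1])\Bigr)du .
    \]
    For $J=[a,b]$ this rearranges to
    \begin{equation}
        \label{fixed_point}
        (b-a)\pi(J)+(1-b)\pi(J)^2=
        \bigl(1-\pi(J)\bigr)\int_a^b\pi([a,u])\,du+\int_a^b\pi([u,b])\,du .
    \end{equation}

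    For $0<s\le1-\omega$ let $p(s)$ be the supremum of $\pi(J)$ over the intervals
    $J\subset[0,1-\omega]$ of length $s$, and put $F(s)=\int_0^sp$. The function
    $p$ is nondecreasing, so $p(s)\ge F(s)/s$. Since $1-b\ge\omega$, equation
    (\ref{fixed_point}) gives
    \begin{equation}
        \label{integral_inequality}
        s\,p(s)+\omega\,p(s)^2\le2F(s).
    \end{equation}
    The function $G(s)=F(s)/s^2$ is locally Lipschitz on $(0,1-\omega]$, and
    almost everywhere
    \[
        G'=\frac{sp-2F}{s^3}\le-\frac{\omega p^2}{s^3}\le-\frac{\omega G^2}{s}.
    \]
    Suppose $G(s_1)>0$. As $G$ is nonincreasing, it is positive on $(0,s_1]$, and
    there $(1/G)'\ge\omega/s$ almost everywhere. Hence
    $1/G(s_1)\ge\omega\log(s_1/s_0)$ for all $0<s_0<s_1$, which is impossible. So
    $F\equiv0$, and $p\equiv0$ by (\ref{integral_inequality}).
\end{proof}

The next lemma is a form of the inequality of Kneser and Stach\'o
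\cite{Kneser1951}, \cite{Stacho1976}. We include the classical proof in the form
we need.

\begin{lemma}
    \label{kneser_lemma}
    For a convex pattern, any contour $Q$ and $0<s\le1$,
    \[
        |\{x\in Q\mid r(x)<sr^*\}|\ge s^n|Q| .
    \]
\end{lemma}
\begin{proof}
    Let $g$ be the gauge and $\delta>0$. Choose a finite ordered set
    $P\subset\partial Q$ such that $d(x)=\min_{p\in P}g(p-x)$ satisfies
    $r\le d\le r+\delta$ on $Q$. Let $p(x)$ be the first point attaining the
    minimum. Put $p=p(x)$ and $y=p+s'(x-p)$ with $0<s'\le1$. By subadditivity of
    $g$, for every $p'\in P$
    \[
        g(p'-y)-g(p-y)\ge g(p'-x)-g(p-x).
    \]
    Thus $p(y)=p(x)$ and $d(y)=s'd(x)$. It follows that the map
    $\varphi(x)=p(x)+s(x-p(x))$ is injective and multiplies volumes by $s^n$.

    Let $x\in Q$ and $sr(x)>\delta$. Then $d>\delta$ on the segment
    $[x,\varphi(x)]$, while $d\le\delta$ on $\partial Q$. So
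    $\varphi(x)\in\sint Q$ and $r(\varphi(x))\le sd(x)\le s(r^*+\delta)$. Letting
    $\delta\to0$ gives
    \[
        |\{x\in\sint Q\mid r(x)\le sr^*\}|\ge s^n|\sint Q| .
    \]
    Since $r=0$ on $\partial Q$, the same holds with $Q$ in place of $\sint Q$.
    Apply this to a sequence of values increasing to $s$.
\end{proof}

\begin{lemma}
    \label{polytope_lemma}
    Let $C=[-1,1]^n$, let $K$ be a pattern with $C\subset K\subset\lambda C$, let
    the contour $Q$ be a perforation of $X$, and let $0\le\eps_1<\eps<1$. There
    are a polytopal pattern $K'$ with $C\subset K'\subset\lambda C$ and a
    perforation $Q'\supset Q$ of $X$ with finitely many cubes, such that every
    $\eps_1$-optimal center for $(K,Q)$ is $\eps$-optimal for $(K',Q')$.
\end{lemma}
\begin{proof}
    Fix $\gamma>0$. Let $Q_i$ be $X$ with the first $i$ cubes removed. These
    compact sets decrease to $Q$, so the optimal values for $(K,Q_i)$ decrease to
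    $r^*$. Take $Q'=Q_i$ with optimal value at most $(1+\gamma)r^*$.

    Interpolate $g_K$ linearly on a fine triangulation of $\partial C$, and extend
    it by homogeneity to a gauge $g_{K'}$. The bounds $1/\lambda\le g_K\le1$ on
    $\partial C$ are preserved, so $C\subset K'\subset\lambda C$. If the
    triangulation is fine enough, then
    $(1+\gamma)^{-1}K\subset K'\subset(1+\gamma)K$. The radius value for $(K',Q')$
    is then at least $r/(1+\gamma)$ on $Q$ and at most $(1+\gamma)^2r^*$
    everywhere. Choose $\gamma$ with $(1-\eps_1)(1+\gamma)^{-3}\ge1-\eps$.
\end{proof}

\subsection{Proof of theorem~\ref{screen_theorem}}
\label{screen_proof}
\begin{proof}
    Since $\rho$ and $\eta$ are arbitrary, a rotation and a scaling reduce the
    theorem to $w=e_n$. Put $c=\rho/(3\sqrt n)$ and $\Omega=[-\rho-4,\rho+4]^n$.

    \emph{Choice of parameters.} By lemma~\ref{extinction_lemma} choose $k_0$ with
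    $\Pr\Theta_{k_0}(T_\omega,0)<\eta/|\Omega|$. Choose $0<\beta\le1/8$ so small
    that the same bound holds with margin $3\beta$. Choose
    $N\ge\max(1/\beta,1/c)$, and then $k\ge k_0$ so large that
    \begin{equation}
        \label{parameter_choice}
        \Pr\Theta_k(T_\omega,3\beta)<\frac{\eta}{|\Omega|},\qquad
        (4cN+1)(4c)^{n-1}\left(\frac34\right)^k<\frac\eta2 .
    \end{equation}
    We show that the screen construction works for all large $R$. We may assume
    $4k/R<\min(\beta,c,\eta)$. Since $(m_\tau+1)/M\le2/R$, we have
    $0\le u_\sigma\le2k/R$. So $V\subset B(e_n,\eta)$, and clearly
    $A\subset B(0,\rho)$.

    \emph{The phases of a center.} For a word $\tau$ of length $j<k$ and
    $x\in\R^n$ put
    \[
        q_\tau=m_\tau+\sum_{i<j}M^{j-i}\left(m_{\tau|i}+\tau_{i+1}\right),\qquad
        \theta_\tau(x)=M^{j+1}x_1-q_\tau x_n \pmod 2 .
    \]
    Then $q_\tau\in2N\Z$. For a word $\sigma$ of length $k$ and $j<k$ we have
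    \[
        M^{j+1}u_\sigma=q_{\sigma|j}+\sigma_{j+1}+\xi,\qquad0\le\xi\le2k/R .
    \]
    Suppose $t\in[0,2]$ and $N(x_n+t)\in\Z$. Then $q_{\sigma|j}(x_n+t)$ is an even
    integer, and hence
    \begin{equation}
        \label{phase_identity}
        M^{j+1}(x_1+tu_\sigma)\equiv\theta_{\sigma|j}(x)+\sigma_{j+1}t+t\xi
        \pmod 2,\qquad0\le t\xi\le\beta .
    \end{equation}

    \emph{Property (a).} Let $x\in B(-e_n,c)$. Choose $t\in(1-1/N,1]$ with
    $N(x_n+t)\in\Z$. As $1-t<\beta$, for every $\theta$ one of $\theta$ and
    $\theta+t$ lies in $I_\beta$. So we can choose $\sigma_1,\dots,\sigma_k$ one
    after another with $\theta_{\sigma|j}(x)+\sigma_{j+1}t\in I_\beta$ for all
    $j<k$. By (\ref{phase_identity}), $M^{j+1}(x_1+tu_\sigma)\in I_{2\beta}$ for
    all $j<k$. All coordinates of $x+tv_\sigma$ lie in $[-2c,2c]$. Thus
    $x+tv_\sigma\in A$.

    \emph{Property (b).} Suppose $x+tv_\sigma\in A$ with $t\in T_\omega$. Then
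    $x\in\Omega$, and by (\ref{phase_identity}) the number $t$ survives along
    $\sigma$ with margin $3\beta$ for the phases
    $\theta(x)=(\theta_\tau(x))_\tau$. So
    \[
        A-T_\omega V\subset\{x\in\Omega\mid\theta(x)\in\Theta_k(T_\omega,3\beta)\}.
    \]

    Let $x$ be uniform on $\Omega$. We claim that the distribution of $\theta(x)$
    converges weakly to the uniform one on $(\R/2\Z)^D$ as $R\to\infty$. Take a
    nonzero integer vector $(h_\tau)$. Each $q_\tau$ is a polynomial in $R$, equal
    to $2NR^{\iota(\tau)}$ plus terms of degree above $D$. Hence
    $\sum h_\tau q_\tau$ is a nonconstant polynomial, and its absolute value tends
    to infinity. Integrating first over $x_n$, we see that the mean of
    $\exp\left(\pi\mathrm{i}\sum h_\tau\theta_\tau(x)\right)$ tends to zero. The
    claim follows by Weyl's criterion.

    The set $\Theta_k(T_\omega,3\beta)$ is closed and does not depend on $R$. So
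    by (\ref{parameter_choice})
    \[
        \limsup_{R\to\infty}|A-T_\omega V|\le
        |\Omega|\Pr\Theta_k(T_\omega,3\beta)<\eta .
    \]

    \emph{Property (c).} By the same criterion, for $a_1$ uniform on $[-2c,2c]$
    the vector $(Ma_1,\dots,M^ka_1)$ becomes uniform on $(\R/2\Z)^k$. The closed
    set $I_{2\beta}$ takes up at most $3/4$ of the circle, and $A$ lies in at most
    $4cN+1$ hyperplanes. By (\ref{parameter_choice}) the $(n-1)$-dimensional area
    of $A$ is below $\eta/2$ for large $R$. The volume of $A-[0,2]z$ is at most
    $2\|z\|$ times this area.
\end{proof}

\subsection{Proof of theorem~\ref{realization_theorem}}
\label{realization_proof}
The main step brings the two patterns of an admissible quadruple close together.

\begin{lemma}
    \label{step_lemma}
    Let $(K^-,K^+,P,E)$ be admissible, $0<\gamma<1$ and $\eta>0$. There is an
    admissible quadruple $(L^-,L^+,P',E')$ such that
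    \[
        K^-\subset L^-\subset L^+\subset K^+,\qquad(1-\gamma)^2L^+\subset L^-,
        \qquad E'\subset E,\qquad|E\setminus E'|<\eta,
    \]
    and $y+\kappa f(y)L^+$ misses the old set $P$ for every $y\in E'$.
\end{lemma}
\begin{proof}
    \emph{Positions of the screens.} Let $U$ be the complement of the compact set
    $\bigcup_{y\in E}(y+\kappa f(y)K^-)$. It is open, and it contains $P$ by (A2).
    By (A1), for every $x\in X$ we can choose $a\in U\setminus\{x\}$ and a number
    $b$ with
    \[
        \max\{g_{K^+}(a-x),\,(1-\gamma)f(x)\}<b<f(x).
    \]
    Choose $\rho>0$ such that $B(a,\rho)\subset U$ and
    \begin{equation}
        \label{local_scale}
        (1-\gamma)f(y)<b<f(y)\qquad\mbox{for all }y\in X\cap B(x,3\rho).
    \end{equation}
    Finitely many of the balls $B(x,\rho/(3\sqrt n))$ cover $X$. Denote their data
    by $x_i,a_i,b_i,\rho_i$, $i=1,\dots,\nu$, and put $w_i=a_i-x_i$. Fix
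    $0<\omega<\gamma$ with $\omega\|w_i\|<\rho_i$ for all $i$.

    Apply theorem~\ref{screen_theorem} with parameters $w_i,\rho_i,\omega,\eta_i$
    and translate the screen by $a_i$. This gives $A_i\subset B(a_i,\rho_i)$ and
    $V_i\subset B(w_i,\eta_i)$. We require that $\eta_i<\rho_i/2$ and that
    $g_{K^+}<b_i$ on $B(w_i,\eta_i)$.

    \emph{Interference between screens.} We choose $\eta_1,\eta_2,\dots$ in this
    order so that each of the $\nu^2$ sets in the union
    \[
        Z=\bigcup_i(A_i-T_\omega V_i)\ \cup\ \bigcup_{i\ne j}(A_i-[0,2]V_j)
    \]
    has volume below $\zeta=\eta/\nu^2$. At step $i$ we take $\eta_i$ so small
    that the following conditions hold.
    \begin{enumerate}
        \item $\eta_i<\zeta$, and $\eta_i\|w_j\|<\zeta$ for all $j$. By (b) and
            (c), the sets $A_i-T_\omega V_i$ and $A_i-[0,2]w_j$ then have volume
            below $\zeta$.
        \item $\eta_i\sum_{v\in V_j}\|v\|<\zeta$ for all $j<i$. By (c), this
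            bounds the volume of $A_i-[0,2]V_j$.
        \item For all $j<i$ the closed $2\eta_i$-neighborhood of $A_j-[0,2]w_i$
            has volume below $\zeta$. This is possible because that set is compact
            and has volume below $\zeta$ by the first condition at step $j$. The
            neighborhood contains $A_j-[0,2]V_i$.
    \end{enumerate}
    Thus $|Z|<\eta$. Put
    \[
        A=\bigcup_iA_i\subset U,\qquad
        H=\bigcup_i[0,1/b_i]\,V_i\subset\sint K^+ .
    \]
    The set $P-2H$ is a finite union of segments, so it is null. Choose a compact
    $E'\subset E\setminus(Z\cup(P-2H))$ with $|E\setminus E'|<\eta$. We claim that
    for all $y\in E'$
    \begin{equation}
        \label{needles_miss}
        (y+\kappa f(y)H)\cap P=\emptyset,\qquad
        \left(y+(1-\gamma)^2f(y)H\right)\cap A=\emptyset .
    \end{equation}

    The first relation holds because $\kappa f\le2$. If the second fails, then
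    $y+tv\in A_i$ for some $i,j$, some $v\in V_j$ and some
    $0\le t\le(1-\gamma)^2f(y)/b_j$. Here $t\le2$, since $b_j>1-\gamma$. As
    $y\notin Z$, we must have $i=j$ and $|t-1|<\omega$. Then
    \[
        \|y-x_i\|\le\|y+tv-a_i\|+t\|v-w_i\|+|t-1|\,\|w_i\|<3\rho_i .
    \]
    Now (\ref{local_scale}) gives $t<1-\gamma<1-\omega$, a contradiction.

    \emph{The new patterns.} The closed $\delta$-neighborhood $H_\delta$ of $H$ is
    a finite union of convex patterns, so it is a pattern. By compactness, for
    small $\delta$ we have $H_\delta\subset K^+$, and (\ref{needles_miss}) holds
    for all $y\in E'$ with $H_\delta$ in place of $H$. Put
    \[
        L^+=K^-\cup H_\delta,\qquad L^-=K^-\cup(1-\gamma)^2H_\delta .
    \]
    The required inclusions are immediate. For $y\in E'$ the set
    $y+\kappa f(y)K^-$ misses $U\supset P\cup A$. Together with
    (\ref{needles_miss}) and $\kappa\le1$, this shows that $y+\kappa f(y)L^+$
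    misses $P$ and $y+\kappa f(y)L^-$ misses $A$.

    Finally, every $y\in X$ lies in some ball $B(x_i,\rho_i/(3\sqrt n))$. By (a)
    there are $t\in[0,1]$ and $v\in V_i$ with $y+tv\in A_i$, and
    $g_{L^+}(tv)\le b_i<f(y)$. So the relatively open sets
    $\{y\in X\mid g_{L^+}(a-y)<f(y)\}$, $a\in A$, cover $X$. A finite subcover
    defines $P'\subset A$ for which both (A1) and (A2) hold.
\end{proof}

\begin{proof}[Proof of theorem~\ref{realization_theorem}]
    Give the initial quadruple the index $0$. For $j=1,2,\dots$ apply
    lemma~\ref{step_lemma} with parameters $2^{-j}$ and $2^{-j-1}\eta$ to obtain
    $(K_j^-,K_j^+,P_j,E_j)$. The gauges of $K_j^+$ increase, those of $K_j^-$
    decrease, and their ratio tends to $1$ uniformly. So on the unit sphere they
    converge uniformly to a common continuous positive limit. It is the gauge of a
    pattern $K$ with $K_j^-\subset K\subset K_j^+$ for all $j$. Put
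    \[
        E'=\bigcap_jE_j,\qquad P_\infty=\bigcup_jP_j,\qquad
        W=\bigcup_{x\in E'}(x+\kappa f(x)K).
    \]
    Then $|E\setminus E'|<\eta$, so $E'$ is nonempty. The set $W$ is compact and
    lies in $X$. It misses every $P_j$, by the last assertion of
    lemma~\ref{step_lemma} at step $j+1$. Moreover, (A1) and
    $K\supset(1-2^{-j})^2K_j^+$ give
    \begin{equation}
        \label{limit_cover}
        \inf_{p\in P_\infty}g_K(p-x)\le f(x)\qquad\mbox{for all }x\in X .
    \end{equation}

    Enumerate $P_\infty\cap\sint X$. At each point not covered by an earlier cube,
    center an open cube whose boundary misses $P_\infty$ and whose closure lies in
    $\sint X\setminus W$ and misses the closures of the earlier cubes. This is
    possible because the point lies on no earlier boundary, and only countably
    many side lengths put a point of $P_\infty$ on the new boundary. Let $Q$ be
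    the resulting perforation of $X$.

    Since $W\subset Q$, the set $Q$ is a contour and $r\ge\kappa f$ on $E'$. No
    point of $P_\infty$ lies in $\sint Q$. So (\ref{radius_formula}) and
    (\ref{limit_cover}) give $r\le f$ on $Q$.
\end{proof}

\subsection{Proof of theorem~\ref{holder_theorem}}
\label{holder_proof}
\begin{proof}
    Scale $Q$ so that $r^*=1$, and write $g=g_K$. Choose $h_0$ and $\rho$ with
    $B(0,2h_0)\subset K\subset B(0,\rho)$. Let $L$ be the H\"older constant of $g$
    on $B(0,2\rho)$. The exponent $n-(n-1)/\alpha$ is positive and $\Phi_\eps$ is
    nondecreasing in $\eps$. So it suffices to treat $0<\eps\le1/2$ with
    $h_1=4\rho\eps<h_0$. Put $\delta=c\,\eps^{1/\alpha-1}$, where $0<c\le1$
    depends only on $K$ and $\alpha$ and is so small that
    \[
        L(h\delta)^\alpha\le\frac{h}{2\rho}\qquad\mbox{for all }h\ge h_1 .
    \]

    For a unit vector $e$ let $E_e$ be the compact set of $\eps$-optimal centers
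    $x$ having a contact vector $z$ close in direction to $e$, that is,
    \[
        x+z\in\partial Q,\qquad g(z)=r(x),\qquad
        \bigl\|e-z/\|z\|\bigr\|\le\delta .
    \]
    The $\eps$-optimal centers are covered by $O(\delta^{1-n})$ of these sets. For
    $x\in E_e$ we have $r(x)\ge1/2$, so $h_0\le\|z\|\le\rho$ and
    $x+[0,h_0]e\subset Q$. For $h_1\le h\le h_0$
    \[
        r(x+he)\le g(z-he)\le g\left(z-h\frac{z}{\|z\|}\right)+L(h\delta)^\alpha
        \le1-\frac h\rho+\frac h{2\rho}<1-\eps .
    \]

    Consider a line with direction $e$. Select its first point in $E_e$, then the
    first point of $E_e$ at least $h_0$ further on, and so on. The segments of
    length $h_1$ starting at the selected points cover the part of $E_e$ on the
    line. The segments of length $h_0$ starting there lie in $Q$ and do not
    overlap. By Fubini's theorem $|E_e|\le(h_1/h_0)|Q|$. Hence
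    \[
        \Phi_\eps(K,Q)=O\left(\eps\,\delta^{1-n}\right)
        =O\left(\eps^{\,n-(n-1)/\alpha}\right),
    \]
    with constants independent of $Q$ and $\eps$.
\end{proof}

\end{document}
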